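\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The price of simultaneous starts in partial fork-join systems with redundancy and random slowdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a many-server system in which a job is done once any $k$ of its coded replicas finish. Given the task size, replicas are slowed down by i.i.d.\ factors, at least one, with an arbitrary distribution whose mean $M$ does not depend on the size. For size-based slowdowns, Zubeldia optimized the delay over Block policies, which start all the replicas of a job together. We determine how far the value of his optimization problem, the Block optimum, can be from the delay of unrestricted policies in the worst case.

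First, we prove a delay lower bound for all non-anticipative policies, including those that stagger, cancel, or preempt replicas. It implies that the Block optimum is at least as good as every such policy once its servers are made $(1+18/\sqrt{k})\,a$ times faster, where $a>1$ solves $k(a-1-\ln a)=\ln(eM\sqrt{k})$.

Second, we construct matching examples. The worst-case speedup needed is $\Theta(1+\ln M/k)$, and it equals $1+(1+o(1))(a-1)$ as $M\to\infty$, uniformly in $k$. If also $k\to\infty$, policies that never cancel a running replica early already force this speedup. When $k=o(\ln M)$, there are two-point slowdowns for which, at any fixed load below one, such a policy has expected delay $1+o(1)$ in a large system, while every Block policy has expected delay at least $(1-o(1))M$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Consider a large pool of servers with unpredictable processing speeds. Every job is made of $k$ tasks, which are encoded into as many {\bf replicas} as the dispatcher wishes, and any $k$ finished replicas complete the job. Extra replicas protect a job against slow servers, but they use capacity that other jobs need. There are two ways of providing this protection.
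\begin{itemize}
\item[(i)] {\bf Simultaneous starts:} The dispatcher picks a number of replicas and starts them together. Following \cite{Z}, we call this a {\bf Block policy}. It requires one decision per job and no monitoring.
\item[(ii)] {\bf Staggered starts:} The dispatcher watches the job and adds replicas if it falls behind, as with hedged requests \cite{DB}. The extra capacity then goes only to the jobs that turn out to need it.
\end{itemize}
The optimality results of \cite{Z} for size-based slowdowns are relative to the first class, and that paper leaves open how much is lost by excluding the second. Our objective is to find the largest possible loss over all slowdown distributions with a given mean $M$. The answer depends on how $k$ compares with $\ln M$.

\subsection{Previous work}
The product form for service times comes from \cite{GHSV}. For shifted exponential slowdowns, Zubeldia \cite{Z} proved a lower bound that covers staggered starts, and matched it asymptotically in several regimes. For size-based slowdowns, he reduced the design of Block policies to an optimization problem, which is our benchmark.

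Delayed redundancy has mostly been studied for an isolated job. Wang, Joshi, and Wornell considered the choice of starting times \cite{WJW14} and single-fork policies for uncoded jobs \cite{WJW15}. Badita, Parag, and Aggarwal \cite{BPA} analyzed several forking times under shifted exponential service. Closest to our question, Akta\c{s} and Soljanin \cite{AS} observed, from tradeoff curves for shifted exponential and Pareto service times, that postponing coded replicas is ineffective compared with starting fewer of them at once. To our knowledge, no earlier result bounds the gain of arbitrary adaptive policies over all distributions, or identifies the worst case.

Several of our tools are borrowed. The ratio $\E[\min\{Y,u\}]/\P(Y\le u)$ and its optimality property come from the theory of restarts \cite{LSZ}; see \cite{AW} for its role in queueing networks. The weights in our lower bound are familiar from the martingale treatment of censored data \cite{Gill}. Measuring a restriction by the speed that compensates for it is due to \cite{KP}. Finally, the contrast between the two classes of policies resembles the one between fixed-length codes and variable-length codes with feedback \cite{PPV}.

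\subsection{Our contribution}
We assume that slowdowns are conditionally i.i.d.\ given the task size, with a common mean $M$.
\begin{enumerate}
\item We prove a delay lower bound for every non-anticipative policy and every number of servers (Theorem \ref{thm:lower}). We deduce that an explicit speedup makes the Block optimum as good as any policy (Theorem \ref{thm:upper}). With no speedup, and for fixed $M$ and fixed load below one, the Block optimum can be improved by a factor of at most $1+O(\sqrt{\ln k/k})$ (Corollary \ref{cor:same}).
\item We show that these guarantees are tight in the worst case. The speedup has the right order for all $k$ and $M$, and its excess over one has the right constant as $M\to\infty$ (Theorem \ref{thm:sharp}, which also refines the upper bound for bounded $k$). If late cancellations are forbidden, we obtain the exact constant only when $k\to\infty$ as well. For $k=o(\ln M)$ we give an example in which staggering removes almost all of the slowdown, while Block policies remove almost none of it (Theorem \ref{thm:example}).
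\end{enumerate}

\subsection{Outline of the paper}
Section \ref{sec:model} describes the model and defines the price of simultaneous starts. Section \ref{sec:general} contains the bounds that hold for all slowdowns, and Section \ref{sec:worst} contains the examples. Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Modeling assumptions and performance metrics}\label{sec:model}
There are $n$ identical servers, each working on at most one replica at a time. The arrivals form a Poisson process of rate $\lambda n/k$. A job has a task size $X>0$ with $\E[X]=1$, and the $i$-th of its replicas to start needs $XY_i$ units of service, where $Y_i\ge1$. The job departs, with all its replicas, when at least $k$ of them have finished.

\begin{assumption}\label{ass:main}
The sequences $(X,Y_1,Y_2,\dots)$ of different jobs are i.i.d.\ and independent of the arrival times. Given $X=x$, the $Y_i$ are i.i.d.\ with distribution function $F_x$, whose mean $M\in(1,\infty)$ does not depend on $x$.
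\end{assumption}

This assumption is in force throughout. In the notation of \cite{Z}, $Y_i=1+S_i$ and $M=1+1/\mu$. The {\bf load} $\rho=\lambda M$ is the utilization without redundancy.

\subsection{Control policies}
We use three nested classes of policies. All may randomize and observe task sizes.
\begin{itemize}
\item[(i)] A {\bf non-anticipative} policy may start, preempt, resume, and cancel replicas at any time, using finitely many per job. It learns about a slowdown only by seeing whether the replica has finished.
\item[(ii)] An {\bf admissible} policy, as in \cite{Z}, uses FIFO queues and makes no {\bf late cancellations}: a replica in service is removed only when it finishes or its job departs. Also, the state that records sizes, ages, past completions, queue positions, and elapsed service times must be Markov.
\item[(iii)] A {\bf Block} policy is an admissible policy under which the replicas of a job that enter service all do so at the same instant.
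\end{itemize}
A policy is {\bf stable} if it has a steady state in which every job departs. For admissible policies we require a unique invariant distribution, as in \cite{Z}. We write $W_n$ for the delay of a typical job in steady state. Note that $\E[W_n]\ge1$.

\subsection{The Block optimum and its price}
Let $Y_{[k:r]}$ be the $k$-th smallest of $Y_1,\dots,Y_r$. For $r\ge k$, the delay and the work per task of $r$ simultaneous replicas, in units of the task size, are
\[
d_r(x)=\E\big[Y_{[k:r]}\mid X=x\big],\qquad
c_r(x)=\frac1k\sum_{i=1}^r\E\big[\min\{Y_i,Y_{[k:r]}\}\mid X=x\big].
\]
The {\bf Block optimum} is
\begin{equation}\label{eq:B}
\B(\lambda)=\inf_q\Big\{\E\Big[X\sum_{r\ge k}q_r(X)d_r(X)\Big]\ :\ \lambda\,\E\Big[X\sum_{r\ge k}q_r(X)c_r(X)\Big]\le1\Big\},
\end{equation}
where $q(x)$ ranges over measurable choices of a distribution for $r$, and $\inf\emptyset=\infty$. This is the problem in \cite[Lemma 4.1]{Z}. By Little's law, every stable Block policy has $\E[W_n]\ge\B(\lambda)$. Under the additional assumptions of \cite[Theorems 4.6 and 4.7]{Z}, there are Block policies whose expected service time tends to $\B(\lambda)$ and whose waiting time vanishes in probability as $n\to\infty$. Our statements concern $\B$ itself and do not use those two theorems.

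On servers that are $s$ times faster, the Block optimum becomes $\B(\lambda/s)/s$, which is nonincreasing in $s$.

\begin{definition}
The {\bf price of simultaneous starts} $\sigma(k,M)$ is the infimum of all $s\ge1$ such that
\begin{equation}\label{eq:price}
\B(\lambda/s)\le s\,\E[W_n]
\end{equation}
for all $n$, $\lambda$, size distributions, families $\{F_x\}$ with mean $M$, and stable admissible policies. We define $\overline\sigma(k,M)\ge\sigma(k,M)$ in the same way, using all stable non-anticipative policies.
\end{definition}

\section{Arbitrary slowdowns}\label{sec:general}
In this section we bound what any policy can gain over the Block optimum.

\subsection{Delay lower bound}
Let $w_x(u)=\E[\min\{Y_1,u\}\mid X=x]$. Replicas that are allowed to run for at most $u$ units of time consume $w_x(u)/F_x(u)$ units of work per completion. For a price $y>0$ on work, define
\[
J_x(y)=\inf_{u:\,F_x(u)>0}\Big\{u+y\,\frac{w_x(u)}{F_x(u)}\Big\}.
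\]

\begin{theorem}\label{thm:lower}
Let $g_k=1+\sqrt{2/k}+2/k$. For every $n$ and every stable non-anticipative policy,
\[
\E[W_n]\ \ge\ \sup_{y>0}\Big\{\frac{\E[XJ_X(y)]}{g_k}-\frac y\lambda\Big\}.
\]
\end{theorem}
The proof is given in Appendix \ref{app:lower}. The difficulty is that a job's delay is random, and a policy can react to a lucky run of completions. The proof controls this gain at all possible departure times at once.

\begin{remark}
If $Y_1-1$ is exponential with rate $\mu$, $\rho<1$, and $g_k$ is replaced by its limit $1$, the bound equals $1+\mu^{-1}\ln(r^*/(r^*-1))$ with $r^*=1/\lambda-1/\mu$. Thus Theorem \ref{thm:lower} extends \cite[Corollary 3.3]{Z} to arbitrary size-based slowdowns.
\end{remark}

\subsection{Near optimality of simultaneous starts}
Let $I(z)=z-1-\ln z$. Define $L$ and $a=a(k,M)>1$ by
\[
kI(a)=L=\ln\big(eM\sqrt k\big).
\]
The inequalities $I(a)\le\min\{a-1,(a-1)^2/2\}$ and $e^t\ge1+t+t^2/2$ for $t\ge0$ give
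\begin{equation}\label{eq:a}
\max\Big\{\sqrt{2L/k},\,L/k\Big\}\le a-1\le\sqrt{2L/k}+L/k .
\end{equation}
Also $a\le4+2\ln M/k$, because $I(a)\ge a/2-1$ and $L\le k+\ln M$. In particular, $a=\Theta(1+\ln M/k)$.

\begin{theorem}\label{thm:upper}
For all $k\ge1$ and $M>1$, we have $\overline\sigma(k,M)<(1+18/\sqrt k)\,a$.
\end{theorem}

\begin{corollary}\label{cor:same}
Let $\rho<1$ and $s=(1+18/\sqrt k)\,a$. Every stable non-anticipative policy satisfies
\[
\B(\lambda)\le\Big(1+\frac{5M(s-1)}{(1-\rho)^2}\Big)\E[W_n].
\]
For fixed $M$ and $\rho$, the factor is $1+O(\sqrt{\ln k/k})$ as $k\to\infty$.
\end{corollary}
Both proofs are given in Appendix \ref{app:upper}.

\subsection{Main takeaways}
For fixed $M$ and $\rho<1$, the restriction to Block policies in \cite{Z} is harmless when $k$ is large. This holds uniformly over the size and slowdown distributions, which may have atoms, gaps, or heavy tails, and it holds even against policies that cancel and relaunch replicas.

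\section{Worst-case slowdowns}\label{sec:worst}
We now show that the guarantees above are tight. All our examples have $X=1$ and slowdowns with at most four values.

\subsection{An example where simultaneous starts fail}

\begin{theorem}\label{thm:example}
Let $k\ge1$, $\alpha\ge4$, $M>3\alpha$, and $p=3\alpha/M$. Suppose that $X=1$, and that $Y_1$ equals $1$ with probability $p$ and $(M-p)/(1-p)$ otherwise. For every load $\rho\in(0,1)$:
\begin{itemize}
\item[(i)] There are admissible policies, stable for all large $n$, with
$\limsup_{n\to\infty}\E[W_n]\le1+2e^{-\alpha k/3}$.
\item[(ii)] The Block optimum satisfies
$\displaystyle\B(\lambda)\ge M\Big(1-\frac{12\alpha k}{\rho\ln M}\Big)$.
\end{itemize}
In particular, if $\rho$ is fixed, $k=o(\ln M)$, and $\alpha=\sqrt{\ln M/k}$, the first bound tends to $1$ and the second is $(1-o(1))M$.
\end{theorem}
The proof is given in Appendix \ref{app:example}.

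The policy in (i) starts about $\alpha k/p$ replicas, and does so again after each unit of time for which the job stays. Under a Block policy, a job that draws fewer than $k$ fast replicas keeps almost all of its servers for about $M$ units of time. This event must therefore have probability of order $1/M$, which takes about $(\ln M)/p$ replicas. The system can afford this for only a vanishing fraction of the jobs.

\begin{remark}
Our examples fit the size-based model of \cite{Z}. Giving tasks of size $x$ the slowdown $M+\min\{1,1/x\}(Y_1-M)$ yields a family that satisfies \cite[Assumption 4.1]{Z}, with monotonicity understood in the weak sense.
\end{remark}

\subsection{The exact price}

\begin{theorem}\label{thm:sharp}
The prices $\sigma=\sigma(k,M)$ and $\overline\sigma=\overline\sigma(k,M)$ satisfy the following.
\begin{itemize}
\item[(i)] For all $k\ge1$ and $M>1$, we have $a/400\le\sigma\le\overline\sigma\le19a$.
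\item[(ii)] Along every sequence of pairs $(k,M)$ with $M\to\infty$, we have $(\overline\sigma-1)/(a-1)\to1$.
\item[(iii)] If $M\to\infty$ and $k\to\infty$, at any relative rate, then also $(\sigma-1)/(a-1)\to1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:tight}
There are constants $k_0,M_0$ such that, for all $k\ge k_0$ and $M\ge M_0$, some system with $\rho\le1/2$ has a stable admissible policy with
\[
\B(\lambda)\ge\Big(1+\tfrac12\sqrt{\ln k/k}\Big)\E[W_n].
\]
\end{corollary}
Both proofs are given in Appendix \ref{app:sharp}. Thus, for large fixed $M$, the order in $k$ in Corollary \ref{cor:same} is the best possible uniformly over $\rho\le1/2$.

\subsection{Main takeaways}
As $M\to\infty$, there are three regimes:
\[
\overline\sigma-1\ \sim\
\begin{cases}
\sqrt{\ln(kM^2)/k}, & \text{if } \ln M/k\to0,\\[2pt]
z-1,\ \text{where } z>1 \text{ and } I(z)=\theta, & \text{if } \ln M/k\to\theta\in(0,\infty),\\[2pt]
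\ln M/k, & \text{if } \ln M/k\to\infty.
\end{cases}
\]
In this limit, coding is a full substitute for monitoring exactly when $k\gg\ln M$. In that regime, the worst case is already attained by a policy that adds replicas only once and makes no late cancellations.

\section{Conclusions and future work}\label{sec:concl}
We determined how much the Block optimum of \cite{Z} can lose against general policies when only the mean slowdown is fixed. Some questions remain open.
\begin{itemize}
\item[(i)] For bounded $k$, we know the order of $\sigma$ but not its leading constant.
\item[(ii)] The extremal slowdowns are far from exponential, and the examples with exact constants have light loads. The price may be smaller at a prescribed load or under shape constraints.
\item[(iii)] We do not know whether $g_k$ in Theorem \ref{thm:lower} can be replaced by $1+O(1/k)$.
\end{itemize}

\appendix

\section{Single-job strategies}\label{app:single}
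Fix a distribution function $F$ on $[1,\infty)$ with mean $M$, and drop the subscript $x$. Write $\overline F=1-F$ and $u\wedge v=\min\{u,v\}$, so that $w(u)=\int_0^u\overline F(v)\,dv$.

Let $Y_1,Y_2,\dots$ be i.i.d.\ with law $F$, and let $\omega$ be an independent random element. A {\bf strategy} specifies, as functions of $(\omega,Y_1,Y_2,\dots)$, a delay $D$ and the service $A_i\in[0,Y_i]$ received by each replica. Replica $i$ is finished if $A_i=Y_i$. We require two properties.
\begin{itemize}
\item[(S1)] Almost surely, at least $k$ replicas finish, finitely many $A_i$ are positive, and $A_i\le D$ for all $i$.
\item[(S2)] If $A_i<Y_i$, replacing $Y_i$ by any other value above $A_i$ changes none of the $A_j$.
\end{itemize}
The expected delay and work per task of the strategy are $d=\E[D]$ and $c=\frac1k\sum_i\E[A_i]$.

With all the other variables fixed, (S2) implies that $A_i$ is the same for all values of $Y_i$ that leave replica $i$ unfinished. Call this amount $U_i$, with $U_i=\infty$ if there is no such value. Then
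\begin{equation}\label{eq:U}
A_i=Y_i\wedge U_i,\qquad U_i\text{ is independent of }Y_i,\qquad \E[A_i]=\E[w(U_i)].
\end{equation}

Now take a typical job of size $x$ under a stable non-anticipative policy, and measure time in units of $x$. Let $\omega$ consist of the history before its arrival, all the data of the other jobs, and the policy's randomization. This defines a strategy for $F_x$, with values $d(x)$ and $c(x)$. By Little's law the mean number of busy servers is $\lambda n\,\E[Xc(X)]$, so
\begin{equation}\label{eq:little}
\E[W_n]=\E[Xd(X)],\qquad \E[Xc(X)]\le1/\lambda .
\end{equation}

Finally, let $K(y)=\min_{r\ge k}\{d_r+yc_r\}$ for $y>0$. The minimum exists because $c_r\ge r/k$. Directly from \eqref{eq:B},
\begin{equation}\label{eq:weak}
\B(\lambda)\ge\E[XK_X(y)]-y/\lambda .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $s\ge1$. If $K(y)\le s(d+yc)$ for all $y>0$, all $F$ with mean $M$, and all strategies, then $\overline\sigma(k,M)\le s$.
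\end{lemma}
\begin{proof}
Fix a stable policy with $\E[W_n]<\infty$. Let $\mathcal C\subset\mathbb R_+^2$ consist of the points that dominate, in both coordinates, the pair of expectations in \eqref{eq:B} for some $q$. This set is nonempty, convex, and upward closed. Choosing for each $x$ the smallest $r$ that attains $K_x(y)$, and using \eqref{eq:little}, we get
\[
\inf_{(v_1,v_2)\in\mathcal C}\{v_1+yv_2\}\le\E[XK_X(y)]\le s\,\E[W_n]+ys/\lambda\qquad\text{for all }y>0.
\]
A point outside the closure of $\mathcal C$ is strictly separated from it by a line with a nonnegative normal, which can be perturbed to a positive one. Hence $s(\E[W_n],1/\lambda)$ lies in the closure. It follows that $s'(\E[W_n],1/\lambda)\in\mathcal C$ for every $s'>s$, which gives \eqref{eq:price} for $s'$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By \eqref{eq:little}, it suffices to apply the following lemma to each task size.

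\begin{lemma}\label{lem:key}
Every strategy satisfies $J(y)\le g_k(d+yc)$ for all $y>0$.
\end{lemma}
\begin{proof}
Assume that $d,c<\infty$, and write $J=J(y)$. By definition,
\begin{equation}\label{eq:J}
(J-u)F(u)\le yw(u)\qquad\text{for all }u\ge0.
\end{equation}

\emph{Step 1: uncorrelated weights.} For $b\ge0$ with $\overline F(b)>0$, let
\[
\ell_i(b)=\frac{\one\{Y_i>U_i\wedge b\}}{\overline F(U_i\wedge b)},\qquad e_i(b)=\frac{\one\{Y_i>b\}}{\overline F(b)}.
\]
By \eqref{eq:U}, $\ell_i$ has mean $1$ and variance $\E[F(U_i\wedge b)/\overline F(U_i\wedge b)]$. Note that $\ell_j=e_j$ if replica $j$ finishes, and $\ell_j=1/\overline F(A_j\wedge b)$ otherwise. So $\ell_j$ is a function of $(A_j,Y_j)$.

Let $i\ne j$, and condition on all the variables except $Y_i$. If $U_i\ge b$, then $\ell_i=e_i$. If $U_i<b$, then $\ell_i$ and $e_i$ both have conditional mean $1$ and both vanish outside $\{Y_i>U_i\}$, a set on which $\ell_j$ is constant by (S2). Thus $\E[\ell_i\ell_j]=\E[e_i\ell_j]$. Conditioning next on everything except $Y_j$ gives $\E[e_i\ell_j]=\E[e_i]=1$. Hence the $\ell_i(b)$ are uncorrelated.

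\emph{Step 2: a variance bound.} Let $t_0\in(0,J)$ solve $t_0+yw(t_0)=J$. For $t\in(0,J)\setminus\{t_0\}$, let
\[
b(t)=\max\{u\in[0,t]:\ yw(u)\le J-t\}.
\]
If $t<t_0$, then $b(t)=t$. If $t>t_0$, then $b(t)<t_0$ and $yw(b(t))=J-t$. In both cases $J-b(t)-yw(b(t))\ge|t-t_0|$. For $u\le b(t)$, Equation \eqref{eq:J} therefore gives
\[
(J-u)\overline F(u)\ge J-u-yw(u)\ge|t-t_0|>0,
\qquad\text{and so}\qquad
\frac{F(u)}{\overline F(u)}\le\frac{yw(u)}{|t-t_0|}.
\]
Define $Z(t)=\sum_i\big(1-\ell_i(b(t))\big)$, where replicas with $A_i=0$ contribute zero. By Step 1 and \eqref{eq:U}, the series converges in $L^2$, with $\E[Z(t)]=0$ and $\E[Z(t)^2]\le ykc/|t-t_0|$. Since $\E[Z(t)^+]=\frac12\E|Z(t)|$,
\begin{equation}\label{eq:Z}
\E\int_0^JZ(t)^+dt\le\frac{\sqrt{ykc}}2\int_0^J\frac{dt}{\sqrt{|t-t_0|}}\le\sqrt{2Jykc}.
\end{equation}

\emph{Step 3: a sample path inequality.} We claim that, if $D<J$, then
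\begin{equation}\label{eq:path}
\int_D^J\ell_i(b(t))\,dt\le yA_i+(J-D)\one\{A_i<Y_i\}.
\end{equation}
For $t>D\ge A_i$, we have $b(t)<A_i$ exactly when $t>J-yw(A_i)$. For such $t$, we have $yw(b(t))=J-t$, and the integrand is $1/\overline F(b(t))$. The substitution $t=J-yw(u)$, for which $|dt|=y\overline F(u)\,du$, shows that these $t$ contribute at most $yA_i$.

For the remaining $t$, the integrand is $0$ if replica $i$ finishes, and $1/\overline F(A_i)$ otherwise. These $t$ form an interval of length $(J-D-yw(A_i))^+$. This length is at most $(J-D)\overline F(A_i)$, because \eqref{eq:J} gives $yw(A_i)\ge(J-D)F(A_i)$. This proves \eqref{eq:path}.

Subtract \eqref{eq:path} from $J-D$ and sum over $i$. Since at least $k$ replicas finish,
\[
k(J-D)-y\sum_iA_i\le\int_0^JZ(t)^+dt,
\]
and this is trivially true if $D\ge J$. Taking expectations and using \eqref{eq:Z}, we obtain $J\le d+yc+\sqrt{2Jyc/k}$. Thus $v=\sqrt{J/(d+yc)}$ satisfies $v^2\le1+v\sqrt{2/k}$. This implies $v\le1+\sqrt{2/k}$, and then $v^2\le g_k$.
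\end{proof}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:same}}\label{app:upper}
Let $p\in(0,1)$, let $N>k/p$ be an integer, and put $v=1-k/N$. The Chernoff bound, with the relative entropy written as an integral, gives
\begin{equation}\label{eq:chernoff}
\P\big(\mathrm{Bin}(N,p)<k\big)\le\exp\Big(-N\int_{k/N}^p\frac{t-k/N}{t(1-t)}\,dt\Big)\le\exp\Big(-\frac{kI(Np/k)}{v}\Big),
\end{equation}
where we used $1-t\le v$. The final bound also holds for $p=1$.

\begin{lemma}\label{lem:block}
Let $\beta>1$ satisfy $kI(\beta)\ge1$, and let $\epsilon=Me^{-kI(\beta)}$. Then, for all $y>0$,
\[
K(y)\le(1+\epsilon)\,J\big((\beta+2/k)y\big).
\]
\end{lemma}
\begin{proof}
Fix $u$ with $p=F(u)>0$, so that $u\ge w(u)\ge1$. Start $r=N+1$ replicas together, where $N=\lceil\beta k/p\rceil$. A given replica is served after time $u$ only if fewer than $k$ of the other $N$ have slowdown at most $u$. This event is independent of its own slowdown. By \eqref{eq:chernoff}, its probability is at most $e^{-kI(\beta)/v}\le ve^{-kI(\beta)}$, where we used $kI(\beta)\ge1$ and $1/v-1\ge\ln(1/v)$. So the expected total work after time $u$ is at most $rv\epsilon$.

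At least $r-k+1\ge rv$ replicas are in service until the job departs. Hence $d_r\le u+\epsilon\le(1+\epsilon)u$. Moreover,
\[
c_r\le\frac rk\big(w(u)+\epsilon\big)\le(1+\epsilon)\Big(\beta+\frac2k\Big)\frac{w(u)}{F(u)}.
\]
Taking the infimum over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\beta=a$, so that $\epsilon=1/(e\sqrt k)$. Lemmas \ref{lem:block}, \ref{lem:key}, and \ref{lem:dual} give
\[
\overline\sigma\le a\Big(1+\frac2k\Big)\Big(1+\frac1{e\sqrt k}\Big)g_k .
\]
The factor multiplying $a$ is a polynomial in $k^{-1/2}$ with nonnegative coefficients and constant term $1$, and it is less than $19$ at $k=1$. It is therefore less than $1+18/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:same}]
The function $f(z)=\B(1/z)$ is nonnegative, convex, and nonincreasing. Let $z=1/\lambda$ and $z_0=(z+M)/2$. For $r=\lfloor kz_0/M\rfloor\ge k$ and every size, we have $c_r\le rM/k\le z_0$ and
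\[
d_r\le\frac{rM}{r-k+1}\le\frac{Mz_0}{z_0-M}\le\frac{2M}{1-\rho}.
\]
So $f(z_0)\le2M/(1-\rho)$. Since $z-z_0=z(1-\rho)/2$, convexity gives
\[
f(z)-f(sz)\le\frac{(s-1)z}{z-z_0}\,f(z_0)\le\frac{4M(s-1)}{(1-\rho)^2}.
\]
Finally, $f(sz)\le s\,\E[W_n]$ by Theorem \ref{thm:upper}, and $\E[W_n]\ge1$.
\end{proof}

\section{Running a strategy on $n$ servers}\label{app:run}
From now on, the systems that we construct have $X=1$ and $Y_1\le H$ for a constant $H$. A {\bf finite strategy} launches replicas at fixed ages $0=t_1<\dots<t_m$, provided that the job is still present after the completions at that age. The size of each launch is a function of the number of replicas finished so far, and is at most a constant $R$. The first launch has at least $k$ replicas. A later launch of at least $k$ replicas may be a {\bf relaunch}, which cancels the running ones.

\begin{lemma}\label{lem:run}
If a finite strategy has $\lambda c<1$, there are non-anticipative policies, stable for all large $n$, with $\limsup_n\E[W_n]\le d$. They are admissible if the strategy has no relaunches.
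\end{lemma}
\begin{proof}
Write $c=c^{(1)}+\dots+c^{(m)}$ according to the launch that creates the work, and choose $\eta>0$ with $\lambda c+m\eta<1$. Form pools $j=1,\dots,m$ with $n_j=\lfloor(\lambda c^{(j)}+\eta)n\rfloor$ servers, and keep $k$ more servers for overflow. The $j$-th launch of a job goes to idle servers of pool $j$. If there are too few, it is \emph{refused}. A job refused at its first launch queues one replica at each overflow server. A job refused later keeps its running replicas. In both cases it makes no further launches, so no job stays in the pools longer than $H'=t_m+H$. Without relaunches, a past refusal can be read from the numbers of running and finished replicas and the completion times, so the policy is admissible.

Consider a virtual system with the same jobs and slowdowns, in which nothing is refused. Let $V_j(t)$ be its number of running replicas from $j$-th launches. Over an interval of length $h$, $V_j$ is bounded by the number of such replicas that run at some point of the interval. This is a compound Poisson variable with jumps at most $R$ and mean at most $\lambda n(c^{(j)}+Rh/k)$. For small fixed $h$, Chernoff and union bounds show that, on any interval of fixed length, $V_j\le n_j-R$ for all $j$, except with probability $e^{-\Omega(n)}$.

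Suppose that pool $j$ refuses a launch at time $t$. If no job occupying this pool has been refused, then all of them evolve as in the virtual system, and $V_j(t)>n_j$. Otherwise, a pool with a larger index refused a launch during $[t-H',t]$. By backward induction on $j$, any refusal at time $t$ implies that $V_l>n_l$ for some $l$ at some time in $[t-mH',t]$. A typical job adds at most $R$ to each $V_l$, so its probability of being refused tends to $0$.

The wait at the overflow servers is at most the workload of an auxiliary single-server queue to which each overflowing job brings work $H$. The work that enters during $[i,i+1)$ is at most $\xi_i=HN_i\one_{E_i}$. Here $N_i$ counts the arrivals in that interval, and $E_i$ is the event that some $V_l$ exceeds $n_l$ during $[i-mH',i+1]$. The sequence $(\xi_i)$ is stationary, and $\E[\xi_0^2]\to0$ by the Cauchy--Schwarz inequality. For a fixed integer $\kappa>(m+1)H'+1$, its terms in each residue class modulo $\kappa$ are independent. The workload at any time in $[0,1)$ is at most
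\[
\xi_0+\xi_{-1}+\sup_{l\ge0}\sum_{i=2}^{l+1}(\xi_{-i}-1).
\]
Kingman's inequality \cite{King} says that a random walk with i.i.d.\ steps of mean $-\delta<0$ and variance $v$ has expected supremum at most $v/(2\delta)$. Applying it to each residue class bounds the expected workload by $2\E[\xi_0]+\kappa\E[\xi_0^2]/(2-2\E[\xi_0])$, which tends to $0$.

From any initial state, these estimates apply after a bounded time, apart from a finite initial workload that is eventually cleared. So, for large $n$, the workload is below $1$ with probability at least $1/2$ at all large times. In that case, $H'+1$ units of time without arrivals empty the system. The empty state is thus a positive recurrent regeneration state that is reached from everywhere, which gives stability. Since Poisson arrivals see time averages, $\E[W_n]$ is at most $d+H'\,\P(\text{refusal})$ plus the expected workload, and the lemma follows.
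\end{proof}

\section{Proof of Theorem \ref{thm:example}}\label{app:example}
Let $G$ be a distribution function on $[1,T]$, where $1\le T<M$, and let $p\in(0,1)$. Under the law $F_{G,p}$, the slowdown is drawn from $G$ with probability $p$. Otherwise it equals the constant $H>M$ that makes its mean $M$. Note that $H\to M$ as $p\to0$. Let $G_1$ be the point mass at $1$, and define
\[
\psi(z)=\P\big(\mathrm{Poisson}(zk)<k\big),\qquad h(z)=\int_0^M\psi\big(zG(t)\big)\,dt .
\]

\begin{lemma}\label{lem:K}
Under $F_{G,p}$, for $1\le\gamma\le1/p$, we have $K(\gamma p)\ge(1-\gamma p)\inf_{z\ge0}(1+\gamma z)h(z)$.
\end{lemma}
\begin{proof}
Fix $r\ge k$, and let $z=-r\ln(1-p)/k$, so that $pr/k\ge(1-p)z$. Since $1-pG(t)\ge(1-p)^{G(t)}$, a Bernoulli variable with mean $pG(t)$ is stochastically smaller than a Poisson variable with mean $-G(t)\ln(1-p)$. So $\P(Y_{[k:r]}>t)\ge\psi(zG(t))$ for $t<M$, and $d_r\ge h(z)$. Also $kc_r\ge(r-k)d_r$. Therefore
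\[
d_r+\gamma pc_r\ge\big(1-\gamma p+\gamma(1-p)z\big)d_r\ge(1-\gamma p)(1+\gamma z)h(z).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:repeat}
Let $\alpha>1$ satisfy $\epsilon=e^{-kI(\alpha)}\le1/5$. Under $F_{G_1,p}$, there is a finite strategy without relaunches such that $d\le1+2\epsilon$ and $c\le(\alpha/p+1)(1+3\epsilon)$.
\end{lemma}
\begin{proof}
Launch $r=\lceil\alpha k/p\rceil$ replicas at each of the ages $0,1,\dots,m-1$. By \eqref{eq:chernoff}, each launch contains fewer than $k$ replicas of slowdown $1$ with probability at most $\epsilon$, independently of the others. So $\P(D>j)\le\epsilon^j$ for $j\le m$, and $D\le H$. It follows that
\[
d\le\frac1{1-\epsilon}+H\epsilon^m,\qquad c\le\frac rk\Big(\frac1{(1-\epsilon)^2}+mH\epsilon^m\Big).
\]
Since $(1-\epsilon)^{-1}<1+2\epsilon$ and $(1-\epsilon)^{-2}<1+3\epsilon$, it suffices to take $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
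For $\alpha\ge4$, we have $I(\alpha)\ge\max\{\ln5,\alpha/3\}$. The strategy of Lemma \ref{lem:repeat} has $c\le\frac85(M/3+1)<M<1/\lambda$. Part (i) follows from Lemma \ref{lem:run}.

For (ii), let $\gamma=2kM/\ln M\ge1$, so that $\gamma p=6\alpha k/\ln M$. The claim is trivial unless $\gamma p\le1$. We have
\[
h(z)=1+(M-1)\psi(z)\ge\max\{1,Me^{-zk}\}.
\]
If $zk\ge\frac12\ln M$, then $1+\gamma z\ge M$. Otherwise, convexity gives $e^{zk}\le1+2zk\sqrt M/\ln M\le1+\gamma z$. In both cases $(1+\gamma z)h(z)\ge M$. Lemma \ref{lem:K} and \eqref{eq:weak} now give
\[
\B(\lambda)\ge(1-\gamma p)M-\gamma pM/\rho\ge M(1-2\gamma p/\rho).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor:tight}}\label{app:sharp}

\subsection{The order of the price}
The upper bound in (i) follows from Theorem \ref{thm:upper}. Suppose that $s=\ln M/(192k)\ge1$, and use Theorem \ref{thm:example} with $\alpha=4$ and $\lambda=1/(2M)$. For large $n$, an admissible policy has $\E[W_n]<2$, while $\B(\lambda/s)\ge M/2>2s$. So \eqref{eq:price} fails. Hence, in all cases,
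\[
\sigma\ge\max\Big\{1,\frac{\ln M}{192k}\Big\}\ge\frac{4+2\ln M/k}{400}\ge\frac a{400}.
\]

For (ii) and (iii), let $M\to\infty$. Then $L\to\infty$, and \eqref{eq:a} gives $k^{-1/2}=o(a-1)$. By passing to subsequences, we may assume that we are in one of three cases:
\begin{itemize}
\item[(A)] $k$ is constant, and so $a\to\infty$;
\item[(B)] $k\to\infty$ and $a-1$ is bounded away from $0$;
\item[(C)] $k\to\infty$ and $a\to1$, and so $L=o(k)$.
\end{itemize}

\subsection{The asymptotic upper bound}
In cases (B) and (C), Theorem \ref{thm:upper} gives $\overline\sigma-1\le(1+o(1))(a-1)$. For case (A) we use a first moment bound in the spirit of \cite{LSZ}.

\begin{lemma}\label{lem:first}
Every strategy satisfies $J(\beta y)\le(\beta+1)(d+yc)$ for all $\beta,y>0$.
\end{lemma}
\begin{proof}
Assume that $d<\infty$, and let $u=(\beta+1)d$. Then $\P(D\le u)\ge\beta/(\beta+1)$, and in particular $F(u)>0$. Let $\phi$ be the infimum of $w(v)/F(v)$ over $v\le u$ with $F(v)>0$. If $D\le u$, at least $k$ replicas have $Y_i\le U_i\wedge u$. By \eqref{eq:U},
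\[
\phi\,k\,\P(D\le u)\le\sum_i\E[\phi F(U_i\wedge u)]\le\sum_i\E[w(U_i)]=kc .
\]
Thus $J(\beta y)\le u+\beta y\phi\le(\beta+1)(d+yc)$.
\end{proof}

Fix $\eta>0$, and take $\beta=(1+\eta)a$ in Lemma \ref{lem:block}. By convexity $kI(\beta)\ge(1+\eta)L$, so $\epsilon\to0$. Lemmas \ref{lem:first} and \ref{lem:dual} give $\overline\sigma\le(1+\epsilon)(\beta+3)$. As $a\to\infty$ and $\eta$ is arbitrary, $\overline\sigma-1\le(1+o(1))(a-1)$ in case (A) too.

\subsection{The cost of simultaneous starts}
Fix $\eta\in(0,1/2)$ and $\gamma\ge2$, and let $a'=1+(1-2\eta)(a-1)$. In cases (A) and (B), take $T=1$ and $G=G_1$. In case (C), fix $T\ge10$, let $\tau=4/T$, and take the distribution $G$ on $\{1,T-1,T\}$ with
\[
G(1)=\frac1{4T},\qquad G(T-1)=1-\tau,\qquad G(T)=1 .
\]
Asymptotic notation below may depend on $\eta$, $\gamma$, and $T$.

\begin{lemma}\label{lem:h}
We have $\inf_{z\ge0}(1+\gamma z)h(z)\ge T(1+\gamma a')-o(a-1)$.
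\end{lemma}
\begin{proof}
Writing $\psi$ as a Gamma tail and using $k!\le e\sqrt k\,(k/e)^k$, we get
\[
\psi(z)=\frac{k^{k+1}e^{-k}}{k!}\int_z^\infty e^{-kI(t)}\frac{dt}t\ge\frac{\sqrt k}e\int_z^{z+1/\sqrt k}e^{-kI(t)}\frac{dt}t .
\]
In particular $\psi(1)\ge e^{-3/2}/2\ge1/10$. Eventually $a'+1/\sqrt k\le1+(1-\eta)(a-1)$, so convexity of $I$ gives $\psi(a')\ge e^{-(1-\eta)L}/(ea)$. By \eqref{eq:a}, $a-1\le3L/\sqrt k$ and $a\le4L$. Hence
\begin{equation}\label{eq:fail}
\frac{M\psi(a')}{a-1}\ge\frac{e^{\eta L}}{12e^2L^2}\to\infty .
\end{equation}

Write $h(z)=h_0(z)+(M-T)\psi(z)$, where $h_0(z)=\int_0^T\psi(zG(t))\,dt\ge1$. For $z\le1$, the second term is at least $(M-T)/10$. This eventually exceeds $T(1+\gamma a')$, since $a\le4+2\ln M$. For $1\le z\le a'$, the second term eventually exceeds $T\gamma(a'-1)$, by \eqref{eq:fail}. So it suffices to show that, uniformly over $z\ge1$,
\begin{equation}\label{eq:h0}
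(1+\gamma z)h_0(z)\ge T\big(1+\gamma(z\wedge a')\big)-o(a-1).
\end{equation}
This is immediate if $T=1$. In case (C), Chebyshev's inequality gives $\psi\ge1-O(1/k)$ on $[0,1-1/T]$. There are three ranges.
\begin{itemize}
\item If $z\le1+3/T$, then $zG(t)\le1-1/T$ for $t<T$. So $h_0(z)\ge T-O(1/k)$, and \eqref{eq:h0} holds.
\item If $1+3/T\le z\le2T$, then $zG(t)\le1/2$ for $t<T-1$, so $h_0(z)\ge T-1-O(1/k)$. Also $1+\gamma z\ge(1+\gamma)(1+2/T)$. The product is eventually at least $(1+\gamma)(T+1/2)$.
\item If $z\ge2T$, the product is at least $1+2\gamma T\ge(1+\gamma)(T+1/2)$.
\end{itemize}
Since $a'\to1$, Equation \eqref{eq:h0} holds in the last two ranges as well.
\end{proof}

\subsection{The competing strategies}
Suppose that \eqref{eq:price} holds with speed $s$ for the policies that Lemma \ref{lem:run} builds from a finite strategy. Then \eqref{eq:weak} gives $K(y)-ys/\lambda\le sd$ whenever $\lambda c<1$. Letting $\lambda\uparrow1/c$, we get $K(y)\le s(d+yc)$.

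We apply this to $F_{G,p}$ with $y=\gamma p$, letting $p\to0$ for each fixed pair $(k,M)$. If there are finite strategies with $\limsup_{p\to0}(d+\gamma pc)\le V$, then Lemmas \ref{lem:K} and \ref{lem:h} give
\begin{equation}\label{eq:ratio}
\overline\sigma\ge\frac{T(1+\gamma a')-o(a-1)}V .
\end{equation}
The same bound holds for $\sigma$ if the strategies have no relaunches.

\paragraph{Case (A).} Launch $r=\lceil k/(p\sqrt\gamma)\rceil$ replicas, and relaunch as many at every positive integer age. For small $p$ we have $r\ge k$. The index of the $k$-th replica with slowdown $1$ has mean $k/p$, so the expected number of rounds is at most $k/(rp)+1$. Hence $d\le\sqrt\gamma+1$ and $pc\le1+1/\sqrt\gamma+p$. Stopping the relaunches after $m$ rounds gives a finite strategy, and changes $d$ and $c$ arbitrarily little for large $m$. So we may take $V=(1+\sqrt\gamma)^2$. Since $a\to\infty$, Equation \eqref{eq:ratio} gives
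\[
\liminf\frac{\overline\sigma-1}{a-1}\ge\frac{(1-2\eta)\gamma}{(1+\sqrt\gamma)^2}.
\]

\paragraph{Case (B).} Use Lemma \ref{lem:repeat} with $\alpha=1+k^{-1/3}$. Then $\epsilon\to0$, so we may take $V=(1+\gamma)(1+o(1))$. Since $a=O(a-1)$, Equation \eqref{eq:ratio} gives
\[
\liminf\frac{\sigma-1}{a-1}\ge\frac{(1-2\eta)\gamma}{1+\gamma}.
\]

\paragraph{Case (C).} Here the strategy observes most of the randomness just before age $T$, and corrects it with replicas that typically run for only one unit of time. Launch $\lceil k/p\rceil$ replicas at age $0$, and let $N$ be the number of them with slowdown at most $T-1$. If $N<k$, launch $\lceil4T\nu/p\rceil$ more at age $T-1$, where
\[
\nu=\big((1-\tau)k-N\big)^++\Delta,\qquad\Delta=\sqrt{6\tau kL}.
\]
As $p\to0$, the variable $N$ becomes Poisson with mean $(1-\tau)k$. Given $N<k$, the number of completions at age $T$ becomes Poisson with mean $\tau k+\nu$, and this mean exceeds the required number $k-N$ by at least $\Delta$. We compute in this limit, which is legitimate since $D$ and $\nu$ are bounded.

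A Poisson variable with mean $\zeta$ is at most $\zeta-t$ with probability at most $e^{-t^2/(2\zeta)}$. Since $L=o(k)$, eventually $\Delta\le\tau k$ and $\P(N<(1-2\tau)k)\le e^{-\tau^2k/2}\le e^{-L}$. Outside this event, $\tau k+\nu\le3\tau k$. Therefore
\[
\P(D>T)\le e^{-L}+e^{-\Delta^2/(6\tau k)}=2e^{-L}.
\]
The job always ends by age $H$, which tends to $M$, and it uses at most $(1+8T)k/p+2$ replicas. Since $Me^{-L}=1/(e\sqrt k)$ and $\E[\nu]\le\sqrt k+\Delta$, we get
\[
\limsup_{p\to0}d\le T+O(k^{-1/2}),\qquad\limsup_{p\to0}pc\le T+\frac{4T\Delta}k+O(k^{-1/2}).
\]
By \eqref{eq:a}, $4\Delta/k\le14(a-1)/\sqrt T$. So we may take
\[
V=T(1+\gamma)\Big(1+\frac{14(a-1)}{\sqrt T}+o(a-1)\Big),
\]
and \eqref{eq:ratio} gives
\[
\liminf\frac{\sigma-1}{a-1}\ge\frac{(1-2\eta)\gamma}{1+\gamma}-\frac{14}{\sqrt T}.
\]

In each case, let $\eta\to0$ and $\gamma\to\infty$, and in case (C) let $T\to\infty$. Together with $\sigma\le\overline\sigma$ and the asymptotic upper bound, this proves parts (ii) and (iii) of Theorem \ref{thm:sharp}. \qed

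\begin{proof}[Proof of Corollary \ref{cor:tight}]
The strategies in cases (B) and (C) have $c\ge1/p$, and are used with $\lambda<1/c$ and $p\to0$. So part (iii) remains true if the definition of $\sigma$ is restricted to $\rho\le1/2$. Thus, once $k$ and $M$ are both large enough, \eqref{eq:price} fails with $s=1+(a-1)/2$ for some such system and some stable admissible policy. For this system, $\B(\lambda)\ge\B(\lambda/s)>s\,\E[W_n]$. Finally, $a-1\ge\sqrt{\ln k/k}$ by \eqref{eq:a}.
\end{proof}

\end{document}
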